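# Blind Calibration in Noise: The Minimax Error for an Arbitrary Signal Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

Balzano and Nowak showed that the gains of $n$ sensors can be recovered from noiseless routine readings when the signals lie in a known subspace. They left open why noise and mismodeling are harmless in some deployments and damaging in others. We answer this question for every subspace that meets their identifiability condition. Join sensors $i$ and $j$ by a conductance $\Pi_{ij}^2$, where $\Pi$ projects onto the subspace, and let $R_j$ be the effective resistance between sensor $j$ and a reference sensor. With $k$ snapshots, noise variance $\sigma^2$, and signal energy at most $\delta^2$ outside the subspace, the minimax squared error for the relative gain of sensor $j$ has order
$$\left(\frac{\sigma^2(1+\sigma^2)}{k}+\delta^2\right)R_j .$$
We assume independent snapshots, generated linearly from independent variables with bounded fourth moments, a known noise variance, and gains and signal variances within prescribed constant ranges. The lower bound, capped at a constant, holds for all $k$. A polynomial-time estimator attains it under a condition on $k$ and $\delta$. At a fixed noise level, this condition is within a factor $(nk)^{o(1)}$ of being necessary for accurate calibration of all sensors. For example, with twofold oversampling, fixed noise and an exact subspace, lowpass fields need only $n^{o(1)}$ snapshots, while piecewise linear fields need at least order $n$.

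## 1 Introduction

Large networks of inexpensive sensors are hard to calibrate by hand. Balzano and Nowak [1] proposed calibrating them from routine readings. If the network oversamples the field, the true readings lie in a subspace, and the correct gains are those that return the raw readings to that subspace. This is *blind calibration*.

The theory in [1] assumes noiseless readings and an exact subspace. Its authors found that their methods sometimes tolerate departures from these assumptions and sometimes do not, and they asked for an explanation. Later stability theorems for this model use a Gaussian random subspace [3, 4]. A physical deployment, however, comes with a subspace of its own.

This paper has three contributions.

First, we determine the minimax error of each gain, up to constants, for an arbitrary identifiable subspace. The same quantity, an effective resistance, governs the response to noise and the response to mismodeling. The signal covariance and the offsets are unknown. We assume random signals and noise, and gains and signal variances of bounded spread (A1–A4 below).

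Second, we attain this error from nearly as few snapshots as possible. At a fixed noise level, our upper bound applies once the largest predicted error is below $(nk)^{-o(1)}$. The number of snapshots can then be far smaller than the dimension of the subspace, so the signal covariance cannot be estimated. The main step is a recursive method for inverting a noisy matrix when only the variance of its rows is controlled.

Third, we evaluate the resistance for lowpass subspaces, for arbitrary frequency sets on a cycle of prime length, and for subspaces with a local basis.

As a preview, consider sensors along a line that oversample a field by a factor of two. If the field is piecewise linear, each constraint involves three neighboring sensors. Errors accumulate from neighbor to neighbor, as resistances do in series, and the resistance across the network is at least of order $n$. If the field is lowpass, the slowly decaying interpolation kernel also connects distant sensors, and the resistance is $O(\log n)$. Both networks can be calibrated perfectly without noise. With noise they behave very differently.

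## 2 Problem Formulation

At times $t=1,\dots,k$ the network reports the snapshots
$$y_t=G(x_t-\beta)+\sigma w_t\in\mathbb R^n,\qquad G=\operatorname{diag}(g),\qquad g(j)=1/\alpha(j). \tag{1}$$
Here $x_t$ is the unknown signal, $\alpha$ and $\beta$ are the unknown calibration gains and offsets, and $\sigma w_t$ is noise of known level $\sigma>0$.

We are given a subspace $\mathcal S$ of dimension $r$, with $0<r<n$, in which the signals are believed to lie. Let $\Phi$ be an orthonormal basis matrix for $\mathcal S$, and put $\Pi=\Phi\Phi^\top$ and $P=I-\Pi$.

As in [1], sensor 1 is the reference, and the goal is to estimate
$$\alpha^*=\alpha/\alpha(1).$$
The offsets are treated as nuisance parameters.

We write $\circ$ for the entrywise product, $\|\cdot\|$ for the Euclidean or operator norm, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product.

## 3 Initial Observations

### 3.1 The Calibration Graph

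A vector $v$ of gain errors moves signals out of $\mathcal S$ through the matrix
$$M(v)=P\operatorname{diag}(v)\Pi .$$
Put $L=P\circ\Pi$. Its off-diagonal entries are $-\Pi_{ij}^2$ and its rows sum to zero. Hence
$$\|v\|_L^2:=\|M(v)\|_F^2=v^\top Lv=\sum_{i<j}\Pi_{ij}^2\,(v(i)-v(j))^2 . \tag{2}$$
Thus $L$ is the Laplacian of the graph with conductances $\Pi_{ij}^2$, which we call the *calibration graph*. The matrix $\mathbf M_\Phi$ of [1] satisfies $\mathbf M_\Phi^\top\mathbf M_\Phi=L$. The incoherence condition of [1], $\operatorname{rank}\mathbf M_\Phi=n-1$, therefore says that this graph is connected.

Assume that it is. The effective resistance between sensors $j$ and 1 is
$$R_j=\max\{v(j)^2:\ v(1)=0,\ \|v\|_L\le1\},\qquad R=\max_jR_j .$$
Since $L_{jj}=\Pi_{jj}(1-\Pi_{jj})\le1/4$, we have $R_j\ge4$ for $j\ne1$.

Fix an $n\times(n-1)$ matrix $F$ with first row zero and $F^\top LF=I$. Then $\Gamma=FF^\top$ has diagonal entries $R_j$. We also use
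$$\mu=\|P(\Gamma\circ\Pi)P\|,\qquad\text{which satisfies}\qquad \frac{n-1}{n-r}\le\mu\le R. \tag{3}$$
The lower bound holds because $P(\Gamma\circ\Pi)P$ has rank at most $n-r$ and trace $\operatorname{tr}(\Gamma L)=n-1$. The upper bound holds because $\Gamma\circ\Pi\preceq\Gamma\circ I$, by the Schur product theorem. The lower bound in (3) is the snapshot count shown to be necessary in [1].

### 3.2 Unbiased Calibration Equations

The differences $z_t=(y_{2t}-y_{2t-1})/\sqrt2$ remove the offsets and the signal mean. From a batch of $\nu$ such differences, form
$$\widehat C=\frac1\nu\sum_tz_tz_t^\top-\sigma^2I,\qquad T=P\circ(\Pi\widehat C).$$
For all vectors $h$ and $\gamma$,
$$h^\top T\gamma=\langle M(h),\operatorname{diag}(\gamma)\widehat C\rangle. \tag{4}$$
If the signal covariance $K$ is supported on $\mathcal S$, then $\mathbb E\widehat C=GKG$ and $(\mathbb ET)\alpha^*=0$. Writing $\gamma=\mathbf 1+Fu$ turns $F^\top T\gamma=0$ into a square linear system with the noisy matrix
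$$\widehat B=F^\top TF .$$

### 3.3 Why Direct Inversion Is Not Enough

For a random matrix or column vector $X$, define
$$\|X\|_{\rm row}=\|\mathbb E XX^\top\|^{1/2}=\max_{\|u\|=1}\big(\mathbb E\|X^\top u\|^2\big)^{1/2}.$$
This is a norm, and it equals $\|X\|$ when $X$ is deterministic. For independent $X,Y$ and a fixed orthogonal projection $S$,
$$\|XY\|_{\rm row}\le\|X\|_{\rm row}\|Y\|_{\rm row},\qquad \mathbb E\|SX\|_F^2\le\operatorname{rank}(S)\,\|X\|_{\rm row}^2 . \tag{5}$$
The first inequality follows by averaging over $Y$ first, and the second by taking a trace.

We will show that $\|\widehat BB^{-1}-I\|_{\rm row}$ is small, where $B$ is the noiseless counterpart of $\widehat B$. Such a bound does not make $\widehat B^{-1}$ a good inverse. For example, let $B=I$ and $\widehat B=I+\Delta$, where
$$\Delta=s\begin{bmatrix}0&0&0\\ \xi&0&0\\ 0&\xi^\top/\sqrt p&0\end{bmatrix}$$
and $\xi$ is uniform on $\{\pm1\}^p$. Then $\|\Delta\|_{\rm row}=s$, but the lower left entry of $\widehat B^{-1}$ always equals $s^2\sqrt p$. Section 5 avoids this polynomial loss in the dimension.

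## 4 Gain Calibration

### 4.1 General Conditions

Fix constants $a,b>0$ with $a^2+b^2<1$, a constant $\kappa\ge3$, and a mismodeling level $\delta\in[0,1]$.

**A1. Approximate oversampling.** The signal covariance $K$ satisfies $\operatorname{tr}(PK)\le\delta^2$.

**A2. Randomness.** The pairs $(x_t,w_t)$ are independent and identically distributed. The centered signal $x_t-\mathbb Ex_t$ is a fixed linear image of a random vector $\xi_t$. The coordinates of $\xi_t$ and $w_t$ are jointly independent, with mean 0, variance 1, and fourth moment at most $\kappa$.

**A3. Incoherence.** The calibration graph is connected.

**A4. Bounded spread.** $\|\Pi K\Pi-\Pi\|\le a$ and $\max_j|g(j)-1|\le b$.

Assumption A1 bounds the mean squared distance of a centered signal from $\mathcal S$. Assumption A2 includes Gaussian signals and noise. Assumption A4 sets the units so that each mode of $\mathcal S$ has variance near one. Taking $a=0.8$ and $b=0.5$ allows the modal variances to differ by a factor of 9 and the gains by a factor of 3, which is the gain ratio simulated in [1]. The matrix $K$ is otherwise arbitrary.

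Put
$$\varepsilon^2=\frac{\sigma^2(1+\sigma^2)}k+\delta^2,\qquad N=16nk(1+\sigma^{-2}).$$

**Theorem 1.** *There are constants $c,C>0$, depending only on $a,b,\kappa$, such that the following holds for every subspace satisfying A3.*

*(i) For every $k$, every $j\ne1$ and every estimator, some Gaussian model satisfying A1, A2 and A4 has*
$$\mathbb E\,(\widehat\alpha(j)-\alpha^*(j))^2\ \ge\ c\min\{1,\varepsilon^2R_j\}.$$

*(ii) Let $Q=\exp\big(C\sqrt{\log N\,\log\log N}\big)=N^{o(1)}$, and suppose that*
$$\frac{\mu}{k}+\varepsilon^2R\le\frac1Q. \tag{6}$$
*Then, under A1, A2 and A4, the estimator of Section 5 satisfies*
$$\mathbb E\,(\widehat\alpha(j)-\alpha^*(j))^2\ \le\ C\varepsilon^2R_j\qquad\text{for every }j .$$
*It uses $O(k)$ sums, products, inversions and symmetric eigendecompositions of matrices of size at most $n$. It does not use $K$ or $\delta$.*

The proof is in the Appendix. The factor $Q$ appears only in condition (6). The two error bounds match up to a constant that does not depend on the network.

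By part (i), all gains can be estimated accurately only if $\varepsilon^2R$ is small. By (3), $\mu/k\le\sigma^{-2}\varepsilon^2R$. At any fixed noise level, (6) is therefore within a factor $(nk)^{o(1)}$ of a necessary condition. The term $\mu/k$ matters only at low noise, where it plays the part of the noiseless snapshot count.

Part (i) also shows how damaging mismodeling can be. A centered signal has mean energy of order $r$. A fraction of order $1/(rR)$ of that energy, placed unfavorably outside $\mathcal S$, causes a constant error in some gain, however many snapshots are taken.

### 4.2 Bandlimited Subspaces

Index the sensors by a finite abelian group of order $n$. Let $\mathcal S$ consist of the real signals with spectrum in a set $\Omega=-\Omega$ of $r$ frequencies. We consider two cases.

**B1. Lowpass.** The group is $\mathbb Z_m^d$ and $\Omega=\{-f,\dots,f\}^d$, where $\eta\le(2f+1)/m\le1-\eta$ for a fixed $\eta>0$.

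**B2. Arbitrary band.** The group is $\mathbb Z_n$ with $n$ an odd prime, and $\Omega$ is any symmetric set with $0<r<n$.

**Theorem 2.** *Each of B1 and B2 implies A3. Under B1,*
$$\mu\le R\le\begin{cases}C_{\eta}\log n,&d=1,\\ C_{d,\eta},&d\ge2.\end{cases}$$
*Under B2,*
$$R\le32(1+\log n)+\frac{8n}{\min(r,n-r)},\qquad \mu\le8(1+\log n)+\frac{2n}{n-r}.$$

The proof is in the Appendix. Consider a planar lowpass network satisfying A1–A4, with $\delta=0$ and a fixed $\sigma\le1$. Theorems 1 and 2 show that, after $n^{o(1)}$ snapshots, every gain has squared error $O(\sigma^2/k)$. This is the order obtained by regressing each sensor on a *known* stimulus. Under B2, $\mu$ is within a logarithmic factor of the count $(n-1)/(n-r)$ required even without noise.

Primality in B2 cannot be replaced by the aperiodicity condition of [1]. Let $n=2m$ and let $\Omega$ be the nonzero even frequencies, which form an aperiodic set. Then $\mathcal S$ consists of the $m$-periodic vectors with sum zero. For $x\in\mathcal S$ and $m$-periodic $v$, the condition $v\circ x\in\mathcal S$ is the single equation $v^\top x=0$. So at least $m-1$ noiseless snapshots are needed. For $m\ge5$ this exceeds the three snapshots asserted by Theorem 2 of [1], which therefore needs a stronger hypothesis. We do not use that theorem.

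### 4.3 Subspaces with a Local Basis

Suppose that $\mathcal S$ satisfies A3 and has a basis of unit vectors $\psi_1,\dots,\psi_r$ whose Gram matrix is at least $\lambda I$. Suppose also that each $\psi_l$ is supported on at most $w$ consecutive sensors.

Take $v(i)=i-1$. Since $P\psi_l=0$, we may subtract a constant from $v$ to get $\|P(v\circ\psi_l)\|\le w$. Since $\Pi\preceq\lambda^{-1}\sum_l\psi_l\psi_l^\top$, it follows that $\|v\|_L^2\le rw^2/\lambda$. Therefore
$$R_n\ge\frac{\lambda(n-1)^2}{rw^2}.$$

For piecewise linear fields with a knot at every second sensor, we have $n=2r-1$, $w=3$ and $\lambda=2/3$. Assumption A3 holds, because a multiplier preserving $\mathcal S$ must agree at each midpoint and its two neighboring knots. Hence $R_n$ is at least of order $n$. By Theorem 1(i), at a fixed noise level every method needs at least order $n$ snapshots to reach a sufficiently small constant error.

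## 5 The Algorithm

Call a random matrix $\widehat B$ a *sampler for $B$ with error $s$* if $\|\widehat BB^{-1}-I\|_{\rm row}\le s$. A sample is an independent copy of $\widehat B$. A sampler may be biased.

**Theorem 3.** *For $\Lambda\ge16$, let $q=\big\lceil\exp\big(C_0\sqrt{\log\Lambda\,\log\log\Lambda}\big)\big\rceil$, where $C_0$ is a sufficiently large absolute constant. Let $B$ be an unknown invertible matrix whose size and condition number are at most $\Lambda$. Suppose that we have a sampler for $B$ with error $1/q$.*

*There is a preparation procedure that uses at most $q$ samples and succeeds with probability at least $1-\Lambda^{-3}$. Conditionally on any successful outcome, each further set of $q$ samples yields a random matrix $H$ with*
$$\|BH-I\|_{\rm row}\le1/4 .$$

The construction is given in the Appendix. By comparing independent samples, it finds a subspace of small codimension on which one sample is accurate in operator norm. It eliminates those variables by an iteration that takes a fresh sample at each step. This produces a sampler for a much smaller Schur complement, and the procedure recurses. Since the Schur complement is sampled anew at each use, the errors multiply as in (5).

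For calibration, take $\Lambda=C_1N$, where $C_1=C_1(a,b)\ge1$ is fixed in the proof of Theorem 1. Put $\tau=\lceil\log_2N\rceil$ and $\nu_0=\lfloor k/(12q\tau)\rfloor$. All batches below are disjoint.

1. Use the matrices $\widehat B=F^\top TF$ from batches of size $\nu_0$ as samples. Run the preparation of Theorem 3 and draw $H_1,\dots,H_\tau$. If the preparation aborts, return $\mathbf 1$.
2. For $t=1,\dots,\tau$, form $T_t$ from a batch of size $\nu_t=\nu_0+\lfloor2^{t-\tau}k/24\rfloor$.
3. Starting from $\gamma_0=\mathbf 1$, compute
$$\gamma_t=\gamma_{t-1}-FH_tF^\top T_t\,\gamma_{t-1}. \tag{7}$$
4. Return $\gamma_\tau$ with its entries clipped to $[0,2/(1-b)]$.

## 6 Related Work

The subspace formulation, and the observation that the constraints are linear in $\alpha$, are due to Balzano and Nowak [1]. Li, Lee and Bresler [2] proved that $\lceil(n-1)/(n-r)\rceil$ noiseless snapshots determine the gains for a generic subspace, and posed stability as an open problem. Lipor and Balzano [5] improved empirical robustness by total least squares.

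The closest stability theorems are those of Ling and Strohmer [3] and Li, Lee and Bresler [4]. For the present model, both assume a complex Gaussian basis. Ling and Strohmer note that their error bounds are not optimal and that they lack comparable results for deterministic matrices. Those papers allow complex gains and deterministic signals and noise, and their snapshot requirements lose only logarithmic factors, so Theorem 1 does not contain their results. To our knowledge, it gives the first matching error bounds for an arbitrary fixed subspace.

Effective resistance is known to govern estimation from relative measurements [6] and from pairwise comparisons [7]. In those problems, each edge supplies its own estimate of a difference or ratio. Here the edges are not measured separately, and the unknown covariance mixes them. The matrix $P\circ\Pi$ is also familiar as the covariance of a projection determinantal process.

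Equation (4) is an instrumental variable equation. Instrumental variables were used in [8] to calibrate sensors that observe a common signal. Iterating with fresh samples is the principle of stochastic approximation [9]. The bias of inverted noisy matrices is studied in [10, 11].

The recursion in Theorem 3 borrows the idea of a chain of Schur complements from Laplacian solvers [12]. An overhead of the same form as $Q$ arises from recursion in [13]. Those solvers are given their matrix, whereas here even the block to be eliminated must be found from noisy samples.

## 7 Extensions and Future Work

When no sensor has large leverage $\Pi_{jj}$, the noise variances may be unequal and unknown.

**Corollary 4.** *Replace the noise in (1) by $\Psi^{1/2}w_t$, where $\Psi$ is an unknown diagonal matrix with $0\preceq\Psi\preceq\sigma^2I$. Suppose that $\max_j\Pi_{jj}\le\pi_0<1/2$ and*
$$a^2+b^2\,\frac{1-\pi_0}{1-2\pi_0}<1 .$$
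*Then Theorem 1 holds for a modified estimator, with constants that also depend on $\pi_0$.*

Several questions remain. We do not know whether $Q$ can be made polylogarithmic, or whether the restriction $a^2+b^2<1$ can be removed. For a general subspace at very low noise, we have not determined the minimax error when $k$ lies between the noiseless threshold and $Q\mu$. The constants in the algorithm have not been optimized, and we make no claim about its performance on small networks.

## 8 Conclusions

Connectivity of the calibration graph decides whether noiseless blind calibration is possible. Under A1–A4 and (6), effective resistance in the same graph decides how accurate it can be in the presence of noise and mismodeling. The resistances depend only on the assumed subspace, so they can be computed before any readings are taken.

## Appendix

### Theorem 1(i)

*Proof.* Let $v$ minimize $\|v\|_L$ subject to $v(1)=0$ and $v(j)=1$. Then $\|v\|_L^2=1/R_j$. Truncation does not increase (2), so we may take $0\le v\le1$.

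Let $0\le t\le t_0:=\min(a/2,b)$, and define
$$G_1=I+t\operatorname{diag}(v),\qquad K_1=\Phi(\Phi^\top G_1^2\Phi)^{-1}\Phi^\top,\qquad \Pi_1=G_1K_1G_1 .$$
The matrix $\Pi_1$ is the orthogonal projection onto $G_1\mathcal S$. Since $\Phi^\top G_1^2\Phi\succeq I$,
$$\operatorname{tr}(P\Pi_1)\le\|PG_1\Phi\|_F^2=t^2/R_j . \tag{8}$$

We use centered Gaussian models with $\beta=0$, each described by a pair $(G,K)$. The nonzero eigenvalues of $K_1$ lie in $[(1+t)^{-2},1]$, so $(G_1,K_1)$ satisfies A1 and A4. Its snapshots have law $\mathcal N(0,\Pi_1+\sigma^2I)$. Its target $\alpha^*(j)=1/(1+t)$ differs from 1 by at least $t/2$.

*Step 1: Noise.* Compare this model with $(I,\Pi)$. The two snapshot covariances have the same determinant. The Kullback–Leibler divergence for $k$ snapshots is therefore
$$\frac k2\operatorname{tr}\big[(\Pi+\sigma^2I)^{-1}(\Pi_1-\Pi)\big]=\frac{k\operatorname{tr}(P\Pi_1)}{2\sigma^2(1+\sigma^2)} .$$
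Choose $t^2=t_0^2\min\{1,\sigma^2(1+\sigma^2)R_j/k\}$. By (8) the divergence is at most $1/8$. Pinsker's inequality bounds the total variation distance by $1/4$. In one of the two models, any estimator thus errs by at least $t/4$ with probability at least $3/8$.

*Step 2: Mismodeling.* Compare instead with $(I,\Pi_1)$, and choose $t^2=t_0^2\min\{1,\delta^2R_j\}$. This model satisfies A1 by (8). It satisfies A4 because $\Pi-\Pi\Pi_1\Pi$ is positive semidefinite with trace $\operatorname{tr}(P\Pi_1)\le t^2/4\le a$. The two models give identical laws for the data. In one of them, any estimator errs by at least $t/4$ with probability at least $1/2$.

The larger of the two resulting bounds proves the claim. ∎

### Theorem 1(ii)

*Proof.* We use Theorem 3, whose proof below is independent of this one. Constants $C$ depend only on $a,b,\kappa$.

*Step 1: The noiseless matrix.* Let $K_0=\Pi K\Pi$. Define $T_0$ by replacing $\widehat C$ with $GK_0G$ in (4), and put $B=F^\top T_0F$. Since $M(h)=PM(h)$ and $K_0=\Pi K_0$,
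$$h^\top T_0G^{-1}v=\langle M(h)G,\ M(v)K_0\rangle . \tag{9}$$
In particular $T_0\alpha^*=0$, because $\alpha^*=g(1)G^{-1}\mathbf 1$ and $M(\mathbf 1)=0$.

Let $A=F^\top T_0G^{-1}F$. By (9), $\|A\|\le4$. If $\|h\|_L=1$, then A4 gives
$$\|M(h)G-M(h)\|_F\le b,\qquad\|M(h)K_0-M(h)\|_F\le a .$$
These two matrices therefore make angles at most $\arcsin b$ and $\arcsin a$ with the unit vector $M(h)$. The angles sum to less than $\pi/2$, because $a^2+b^2<1$. Hence
$$h^\top T_0G^{-1}h\ge c_0:=(1-a)(1-b)\cos(\arcsin a+\arcsin b)>0,$$
and so $\|A^{-1}\|\le1/c_0$.

Multiplication by $G$ preserves the space $\{v:v(1)=0\}$. Thus $GF=F\widetilde G$ for an invertible matrix $\widetilde G$, and $B=A\widetilde G$. We have $\|v\|_L\le\|v\|$ and $\|Fu\|\le\sqrt{nR}\,\|u\|$. It follows that
$$\|\widetilde G\|\le2\sqrt{nR},\qquad\|\widetilde G^{-1}\|\le\sqrt{nR}/(1-b).$$
By (6), $R\le k/\sigma^2$. The size and condition number of $B$ are therefore at most $\Lambda=C_1N$ for a suitable $C_1(a,b)$.

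*Step 2: Second moments.* Let $T$ come from a batch of size $\nu$, and put $\varepsilon_\nu^2=\sigma^2(1+\sigma^2)/\nu+\delta^2$. Let $E$ be any fixed matrix with $n$ rows, and put $\Theta=EE^\top$ and $\Theta_*=\max_i\Theta_{ii}$. We claim that
$$\|F^\top(T-T_0)G^{-1}E\|_{\rm row}^2\le C\left(\frac{\|P(\Theta\circ\Pi)P\|}{\nu}+\varepsilon_\nu^2\,\Theta_*\right). \tag{10}$$

Fix $h$ with $\|h\|_L=1$, and write $Z=M(h)$. We must bound the sum, over the columns $f$ of $E$, of the second moments of $h^\top(T-T_0)G^{-1}f$.

We begin with the variances. The vector $\tilde x=G^{-1}z_t$ has covariance $\Sigma=K+\sigma^2G^{-2}$. Since $K\preceq2K_0+2PKP$,
$$\|K\|\le6,\qquad \Sigma\preceq4\Pi+C(\sigma^2+\delta^2)I. \tag{11}$$
Also, $\tilde x$ is a linear image of a vector $\zeta$ with independent standardized coordinates. Their fourth moments are at most $(\kappa+3)/2\le\kappa$. For any square matrix $X$,
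$$\operatorname{Var}(\zeta^\top X\zeta)=\sum_iX_{ii}^2(\mathbb E\zeta_i^4-1)+\sum_{i<l}(X_{il}+X_{li})^2\le\kappa\|X\|_F^2 .$$
By (4), $h^\top TG^{-1}f$ is a constant plus an average of $\nu$ independent copies of $\tilde x^\top\operatorname{diag}(f)ZG\tilde x$. Its variance is thus at most
$$\frac{C(1+\sigma^2)}\nu\operatorname{tr}\big(Z^\top\operatorname{diag}(f)\,\Sigma\,\operatorname{diag}(f)Z\big).$$
Summing $\operatorname{diag}(f)\Sigma\operatorname{diag}(f)$ over $f$ gives $\Theta\circ\Sigma$. Now use $Z=PZ$, (11), and the Schur product theorem. The variances sum to at most
$$\frac{C(1+\sigma^2)}\nu\Big(\|P(\Theta\circ\Pi)P\|+(\sigma^2+\delta^2)\Theta_*\Big).$$
This is bounded by the right side of (10), since $\|P(\Theta\circ\Pi)P\|\le\Theta_*$ and $\delta\le1$.

The mean of $h^\top(T-T_0)G^{-1}f$ is $\langle Z,\operatorname{diag}(f)(K-K_0)G\rangle=f^\top d$. Here $d(i)$ is the inner product of the $i$th rows of $Z$ and $(K-K_0)G$. By Cauchy–Schwarz and A1,
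$$\|d\|_1\le2\|K-K_0\|_F\le4\|PK\|_F\le4\sqrt6\,\delta .$$
The squared means sum to $d^\top\Theta d\le\Theta_*\|d\|_1^2\le C\delta^2\Theta_*$. This proves (10).

We have $\widehat BB^{-1}-I=F^\top(T-T_0)G^{-1}FA^{-1}$. Applying (10) with $E=F$, and then with $E=\mathbf 1$, gives
$$\|\widehat BB^{-1}-I\|_{\rm row}^2\le C\Big(\frac\mu\nu+\varepsilon_\nu^2R\Big),\qquad\|F^\top T\alpha^*\|_{\rm row}\le C\varepsilon_\nu . \tag{12}$$

*Step 3: The sample budget.* Choose the constant in $Q$ so that $Q\ge C'q^3\tau$ for a sufficiently large $C'$. By (3) and (6), $k\ge Q$. Hence $\nu_0\ge1$ and $\nu_0\ge k/(24q\tau)$.

The number of differences used by the algorithm is at most
$$q(\tau+1)\nu_0+\tau\nu_0+k/12\le k/3\le\lfloor k/2\rfloor .$$
For any batch of size at least $\nu_0$, (12) and (6) give
$$\|\widehat BB^{-1}-I\|_{\rm row}^2\le Cq\tau\Big(\frac\mu k+\varepsilon^2R\Big)\le\frac1{q^2}.$$
So Theorem 3 applies. We may assume that $q\ge15$.

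*Step 4: The iteration.* Condition on a successful preparation. The matrices $H_t$ and $T_t$ are then all independent. Write $\gamma_t-\alpha^*=Fu_t$, $e_t=Bu_t$, and $\widehat B_t=F^\top T_tF$. By (7),
$$e_t=(I-BH_t\widehat B_tB^{-1})\,e_{t-1}-BH_tF^\top T_t\alpha^* .$$
The matrix multiplying $e_{t-1}$ is independent of $e_{t-1}$. By (5), its row norm is at most $\frac14+\frac54\cdot\frac1{15}=\frac13$. Since $\nu_t\ge2^{t-\tau}k/24$, (12) yields
$$\|e_t\|_{\rm row}\le\tfrac13\|e_{t-1}\|_{\rm row}+C\,2^{(\tau-t)/2}\varepsilon .$$
Initially $\|e_0\|\le4\|g\|_L\le8\sqrt n\le2\varepsilon\sqrt N$. Also $3^{-\tau}\le1/N$. Summing the geometric series gives $\|e_\tau\|_{\rm row}\le C\varepsilon$.

Now $G(\gamma_\tau-\alpha^*)=FA^{-1}e_\tau$, and row $j$ of $F$ has squared norm $R_j$. The conditional mean squared error of $\gamma_\tau(j)$ is therefore at most $C\varepsilon^2R_j$. Clipping cannot increase it.

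The preparation fails with probability at most $\Lambda^{-3}\le\varepsilon^2$. On that event the clipped error is bounded by a constant. Since $R_j\ge4$ for $j\ne1$, this contribution is also at most $C\varepsilon^2R_j$. Sensor 1 has no error. The operation count follows from the count at the end of the proof of Theorem 3. ∎

### Theorem 2

*Proof.* Let $\chi_t$ denote the characters of the group, and put $\partial(t)=|(\Omega+t)\setminus\Omega|$.

*Step 1: Formulas for $R$ and $\mu$.* The matrix $L$ commutes with translations, so the characters are its eigenvectors. Multiplication by $\chi_t$ shifts frequencies by $t$. Hence $\|M(\chi_t)\|_F^2=\partial(t)$, and the eigenvalue of $\chi_t$ is $\partial(t)/n$.

Thus A3 holds if $\partial(t)>0$ for all $t\ne0$. In that case the pseudoinverse is $L^+=\sum_{t\ne0}\chi_t\chi_t^*/\partial(t)$, and
$$\Gamma_{ij}=L^+_{ij}-L^+_{i1}-L^+_{1j}+L^+_{11}.$$
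The last three terms contribute nothing to $P(\Gamma\circ\Pi)P$, because $P\Pi=0$. Also, $(\chi_t\chi_t^*)\circ\Pi$ is the projection onto the frequencies $\Omega+t$. Therefore
$$R\le4\sum_{t\ne0}\frac1{\partial(t)},\qquad\mu=\max_{\omega\notin\Omega}\ \sum_{\omega'\in\Omega}\frac1{\partial(\omega-\omega')}. \tag{13}$$

*Step 2: Case B1.* Let $w=2f+1$. Let $|t|$ be the largest circular distance of a coordinate of $t$ from zero. Counting the frequencies that leave the band in that coordinate gives
$$\partial(t)\ge w^{d-1}\min(|t|,w,m-w)\ge\eta^dm^{d-1}|t| .$$
There are at most $C_ds^{d-1}$ frequencies with $|t|=s$. By (13),
$$R\le C_{d,\eta}\,m^{1-d}\sum_{1\le s\le m/2}s^{d-2},$$
which gives the stated bounds.

*Step 3: Case B2.* A nonzero shift generates $\mathbb Z_n$, so $\partial(t)\ge1$ for $t\ne0$. Let $r_*=\min(r,n-r)$. The function $\partial$ is subadditive, and it is unchanged when $\Omega$ is replaced by its complement. Counting pairs in the smaller of these two sets gives
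$$\sum_t(r_*-\partial(t))=r_*^2,$$
where every term is nonnegative. So at most $2r_*<n$ shifts satisfy $\partial(t)\le r_*/2$.

For $1\le s\le r_*/2$, let $D_s=\{t:\partial(t)\le s\}$ and $l=\lfloor r_*/(2s)\rfloor\ge r_*/(4s)$. Every sum of $l$ elements of $D_s$ has $\partial\le r_*/2$. The Cauchy–Davenport theorem states that $|X+Y|\ge\min(n,|X|+|Y|-1)$ for nonempty $X,Y\subseteq\mathbb Z_n$. Applying it repeatedly gives $l(|D_s|-1)\le2r_*$, and hence $|D_s|-1\le8s$.

Among the nonzero shifts with $\partial(t)\le r_*/2$, the $i$th smallest value of $\partial$ is therefore at least $i/8$. These shifts contribute at most $8(1+\log n)$ to either sum in (13). Every other term is at most $2/r_*$. The first sum has fewer than $n$ terms, the second has $r$ terms, and $r/r_*\le n/(n-r)$. ∎

### Theorem 3

*Proof.* Set
$$\ell=\Big\lceil\sqrt{\log\Lambda/\log\log\Lambda}\,\Big\rceil\ge2,\qquad m=4\ell,\qquad\rho=2\Lambda^{1/\ell},$$
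$$\theta=\frac1{12\ell\rho},\qquad s_0=\frac{\theta}{32m\rho\,11^\ell}.$$
We have $(6\ell\rho)^{4\ell}\ge6144\,\ell^2\,11^\ell\rho^2\Lambda$, which is equivalent to
$$2\Lambda(2\theta)^m\le s_0/2. \tag{14}$$

Steps 1–4 describe one level of the recursion. In these steps $B$ is a $p\times p$ matrix with $p\le\Lambda$ and condition number at most $2\Lambda$. It has a sampler with error $s$, where
$$s_0\le s\le\frac{\theta}{32m\rho}.$$
For a sample $\widehat B_i$, write $\Delta_i=\widehat B_iB^{-1}-I$.

*Step 1: Disagreement between samples detects error.* Draw $\widehat B_0,\dots,\widehat B_m$. We claim that, with probability at least $1-p\rho^{-2(m+1)}$, all vectors $v$ satisfy
$$\|\Delta_0v\|\le\frac\theta4\|v\|+\Big(\sum_{i=1}^m\|(\Delta_0-\Delta_i)v\|^2\Big)^{1/2}. \tag{15}$$

Put $\lambda=\theta/(4\sqrt{m+1})$ and $S_0=I$. Let $S_{i+1}$ project onto the span of the left singular vectors of $S_i\Delta_i$ whose singular values exceed $\lambda$. These projections are nested, and
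$$\|(S_i-S_{i+1})\Delta_i\|\le\lambda .$$
Since $\Delta_i$ is independent of $S_i$, (5) gives
$$\mathbb E\operatorname{rank}S_{i+1}\le(s/\lambda)^2\,\mathbb E\operatorname{rank}S_i\le\rho^{-2}\,\mathbb E\operatorname{rank}S_i .$$
Hence $S_{m+1}=0$ with the stated probability.

On that event, the projections $S_i-S_{i+1}$ for $0\le i\le m$ are mutually orthogonal and sum to $I$. Thus
$$\Delta_0v=\sum_{i=0}^m(S_i-S_{i+1})\Delta_iv+\sum_{i=1}^m(S_i-S_{i+1})(\Delta_0-\Delta_i)v .$$
Applying Pythagoras to each sum proves (15).

*Step 2: Finding a reliable subspace.* Let $\mathcal U$ be the span of the eigenvectors with negative eigenvalues of the observable matrix
$$\sum_{i=1}^m(\widehat B_0-\widehat B_i)^\top(\widehat B_0-\widehat B_i)-\frac{\theta^2}{16}\widehat B_0^\top\widehat B_0 . \tag{16}$$
The map $\widehat B_0$ is injective on $\mathcal U$. Suppose that (15) holds. For $u\in\mathcal U$, apply it with $v=Bu$ to get
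$$\|(\widehat B_0-B)u\|\le\frac\theta4\big(\|Bu\|+\|\widehat B_0u\|\big)\le\frac\theta2\|\widehat B_0u\|+\frac\theta4\|(\widehat B_0-B)u\| .$$
Hence $\|(\widehat B_0-B)u\|\le\theta\|\widehat B_0u\|$. Choose a basis matrix $U$ for $\mathcal U$ such that $J=\widehat B_0U$ has orthonormal columns. Then
$$\|BU-J\|\le\theta. \tag{17}$$

To bound the codimension of $\mathcal U$, let $V=\sum_{i=0}^m\Delta_i^\top\Delta_i$. By (5), $\mathbb E\operatorname{tr}V\le2ms^2p$. Suppose that $v=Bu\ne0$ lies in the span of the eigenvectors of $V$ with eigenvalues at most $\theta^2/(256m)$. Then $\|\widehat B_0u\|\ge\|v\|/2$, and
$$\sum_{i=1}^m\|(\Delta_0-\Delta_i)v\|^2\le2m\,v^\top Vv\le\frac{\theta^2}{128}\|v\|^2<\frac{\theta^2}{16}\|\widehat B_0u\|^2 .$$
So (16) is negative definite on a subspace of codimension at most $256m\operatorname{tr}V/\theta^2$. The same bound holds for $\operatorname{codim}\mathcal U$. By Markov's inequality, $\operatorname{codim}\mathcal U\le p/\rho$ with probability at least $1-1/\rho$.

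Run $m$ independent trials of Steps 1 and 2. Keep the first with $\operatorname{codim}\mathcal U\le p/\rho$, and abort if there is none. This uses $m(m+1)$ samples. It produces $U$ and $J$ satisfying (17), except with probability at most
$$\rho^{-m}+mp\rho^{-2(m+1)}\le2p\rho^{-m}.$$
From now on we condition on such an outcome.

*Step 3: Elimination with fresh samples.* Let $W$ and $J_\perp$ be orthonormal basis matrices for $\mathcal U^\perp$ and $(\operatorname{range}J)^\perp$. Put
$$D=J^\top BU,\qquad Y=BUD^{-1},\qquad B'=J_\perp^\top(I-YJ^\top)BW .$$
These three matrices are used only in the analysis. By (17),
$$\|D-I\|\le\theta,\qquad J^\top Y=I,\qquad\|Y-J\|\le\frac\theta{1-\theta}\le2\theta .$$

We have $(I-YJ^\top)BW=J_\perp B'$. Multiply this by $W^\top B^{-1}$ and use $W^\top U=0$. This shows that $B'$ is invertible, with inverse $W^\top B^{-1}J_\perp$. Consequently
$$\|B'^{-1}\|\le\|B^{-1}\|,\qquad\|B'\|\le(1+2\theta)\|B\|. \tag{18}$$

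Given a fixed target $Z$ and a possibly random starting matrix $X_0$, run
$$X_{i+1}=X_i-UJ^\top(\widehat B_iX_i-Z),\qquad i=0,\dots,m-1, \tag{19}$$
with new samples independent of $X_0$. Put $e_i=J^\top(BX_i-Z)$ and $V_*=BX_0-Ye_0$. The columns of $B(X_i-X_0)$ lie in the range of $Y$. Therefore
$$BX_i=V_*+Ye_i,\qquad e_{i+1}=(I-D)e_i-DJ^\top\Delta_iBX_i .$$
Since $\Delta_i$ is independent of $X_i$, (5) gives
$$\|e_{i+1}\|_{\rm row}\le\theta\|e_i\|_{\rm row}+2s\big(\|V_*\|_{\rm row}+2\|e_i\|_{\rm row}\big)\le2\theta\|e_i\|_{\rm row}+2s\|V_*\|_{\rm row}.$$
It follows that
$$\|BX_m-V_*\|_{\rm row}\le2(2\theta)^m\|e_0\|_{\rm row}+8s\|V_*\|_{\rm row}. \tag{20}$$

*Step 4: Passing between $B$ and $B'$.* To sample $B'$, run (19) with $X_0=W$ and $Z=0$. Take one more sample $\widehat B$ and output
$$\widehat B'=J_\perp^\top\widehat BX_m .$$
The iteration is linear in $X_0$, so we may apply (20) to the starting matrix $WB'^{-1}$. For this start, $V_*=J_\perp$ and $\|e_0\|\le2\Lambda$. By (14),
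$$\|BX_mB'^{-1}-J_\perp\|_{\rm row}\le9s .$$
Using (5) for the last sample,
$$\|\widehat B'B'^{-1}-I\|_{\rm row}\le9s+s(1+9s)\le11s. \tag{21}$$
Thus $m+1$ samples for $B$ give one sample for $B'$, with error $11s$.

Conversely, suppose that $H'$ is a random matrix with $\|B'H'-I\|_{\rm row}\le\eta\le1$. Run (19) with $X_0=WH'J_\perp^\top$ and $Z=I$, and output $H=X_m$. Now
$$V_*=J_\perp B'H'J_\perp^\top+YJ^\top .$$
Hence $\|V_*-I\|_{\rm row}\le\eta+2\theta$ and $\|V_*\|_{\rm row}\le3$. Also,
$$\|e_0\|_{\rm row}\le\|BWB'^{-1}\|\,\|B'H'\|_{\rm row}+1\le6\Lambda .$$
By (14), the right side of (20) is at most $27s\le\theta$. Therefore
$$\|BH-I\|_{\rm row}\le\eta+3\theta. \tag{22}$$
If $\mathcal U$ is the whole space, then $B'$ is empty, and the same calculation applies with $X_0=0$ and $\eta=0$.

*Step 5: The recursion.* Start with a sampler of error $s_0$, and apply the reduction repeatedly. Each level divides the dimension by at least $\rho$. Since $\rho^\ell>\Lambda$, there are at most $\ell$ levels.

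By (21), the sampler at level $i$ has error $11^is_0$. By (18), the condition number at every level is at most $(1+2\theta)^\ell\Lambda\le2\Lambda$. Given the earlier preparations, samples built from disjoint original samples are independent. So the hypotheses of Steps 1–4 hold at every level.

The probability that some preparation fails is at most $2\ell\Lambda\rho^{-4\ell}\le\Lambda^{-3}$. After a successful preparation, apply (22) from the last level back to the first. This gives
$$\|BH-I\|_{\rm row}\le3\theta\ell\le1/4 .$$

One sample at level $i$ costs $(m+1)^i$ original samples. The preparation thus costs at most $(m+1)^{\ell+1}$ original samples, and each draw of $H$ costs at most $(m+1)^\ell$. Both $(m+1)^{\ell+1}$ and $1/s_0$ are at most $q$ when $C_0$ is large enough.

Each sample, at any level, is handled with $O(1)$ matrix operations. The number of samples decreases geometrically with the level. The total number of operations is therefore proportional to the number of original samples. ∎

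### Corollary 4

*Proof.* The lower bound is unchanged, since $\Psi=\sigma^2I$ is allowed.

For the upper bound, the Schur product theorem gives $L\preceq I\circ\Pi\preceq\pi_0I$. Hence $P\circ P=P\circ I-L\succeq(1-2\pi_0)I$. Define $T$ and $T_0$ by (4), with $M(h)$ replaced by
$$Z(h)=M(h)-P\operatorname{diag}\big((P\circ P)^{-1}Lh\big)P .$$
Both terms have diagonal $Lh$, so $Z(h)$ has zero diagonal. The unknown diagonal noise covariance therefore contributes nothing to $\mathbb ET$.

We also have $PZ(h)=Z(h)$ and $Z(h)\Pi=M(h)$, and
$$\|Z(h)\|_F^2=\|h\|_L^2+h^\top L(P\circ P)^{-1}Lh\le\frac{1-\pi_0}{1-2\pi_0}\,\|h\|_L^2 .$$
The right side of (9) becomes $\langle Z(h)G\Pi,\,M(v)K_0\rangle$, where
$$\|Z(h)G\Pi-M(h)\|_F\le b\,\|Z(h)\|_F .$$
The angle argument in Step 1 of Theorem 1(ii) thus applies with $b$ replaced by $b\sqrt{(1-\pi_0)/(1-2\pi_0)}$.

Step 2 uses only the cancellation of the noise mean, the bounds (11), the identity $PZ=Z$, and a constant bound on $\|Z\|_F$. All of these still hold, now with $\Sigma=K+G^{-1}\Psi G^{-1}$. Steps 3 and 4 are unchanged. ∎
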